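# Sharp Convergence Rates for Prioritized Sequence Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized sequence experience replay (PSER) passes the priority of a replayed transition to its predecessors in the same episode. Brittain, Bertram, Yang and Wei gave a linear bound on its convergence time in the $n$-state Blind Cliffwalk, where prioritized experience replay (PER) needs exponential time. Their analysis requires learning rate $\xi=1$ and no priority retention, $\eta=0$. In this paper we remove both requirements. For $\xi=1$ we find the exact expected time when $\eta=0$, and the leading term, of order $n\log n$, when $\eta>0$. For every $\xi<1$ we show that $O(n^2\log(1/\theta))$ updates give accuracy $\theta$, and we find a sharp threshold at $\eta=1-\xi$. At or below the threshold this bound is tight. Above it, PSER is asymptotically as fast as the best possible replay order as $\theta\to0$, including the constant. The upper bound extends to all deterministic tree environments.

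## 1 Introduction

A reinforcement learning agent with a replay memory must decide which stored transition to learn from next. When rewards are sparse, most transitions teach it nothing, and this decision can determine whether learning takes polynomial or exponential time.

PER (Schaul et al., 2016) favors transitions whose last observed temporal-difference (TD) error was large. PSER (Brittain et al., 2019) also raises the priorities of the transitions that came just before them. Its authors support this idea with a theorem on the Blind Cliffwalk: PER needs about $2^{n+1}$ updates, while PSER with decay coefficient $\rho$ needs at most about $n/(1-\rho)$.

That theorem describes an idealized algorithm. One update makes a value exact, old priorities are discarded at once, priorities can be zero, and the decay covers the whole episode. The algorithm used in practice has none of these properties. The learning rate is the main obstacle to an analysis. Below one, every update leaves some error behind, so the error spreads over many transitions whose stored priorities are out of date.

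In this paper we analyze PSER with a general learning rate, retention, window and priority exponent. We prove that the exponential advantage over PER persists, and that the linear rate does not. We also identify how much retention is needed to reach the optimal asymptotic rate, and how small the minimum priority must be.

## 2 Related Work

### 2.1 Q-learning and residual methods

Szlak and Shamir (2021) proved convergence rates for tabular Q-learning with uniform replay. Prioritized sweeping (Moore and Atkeson, 1993) uses a model to send value changes backward, and Brea (2017) related it to episodic control on deterministic trees.

For linear systems, Frommer and Szyld (2022) analyzed randomized and greedy relaxation, and Coleman (2026) studied sampling weighted by the current residual. We borrow the standard device of tracking a weighted sum of residuals, which also underlies push algorithms (Andersen et al., 2006). PSER does not know the current residuals, so we add a potential that measures how far they exceed the stored priorities.

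### 2.2 Experience replay

Schaul et al. (2016) introduced PER and the Blind Cliffwalk. Pan et al. (2020) examined the harm done by outdated priorities, and Panahi et al. (2024) studied prioritized replay on chains experimentally. Lee et al. (2019) replay whole episodes backward. Agarwal et al. (2021) and Jiang et al. (2024) proved guarantees for reverse replay, where the order within a sequence is fixed in advance.

The closest result is Theorem 1 of Brittain et al. (2019), and we know of no later convergence rate for PSER. Our proofs use the classical embedding of a sampling process in continuous time (Athreya and Karlin, 1968). The lower bound also uses a first-moment count of chains of Poisson points, in the manner of Hammersley (1972).

## 3 Convergence of Prioritized Sequence Experience Replay

### 3.1 The replay rule

The memory is a fixed collection of episodes. Slot $j$ holds a transition $(s_j,a_j,r_j,s'_j)$ and a priority $p_j$. The parameters are the learning rate $\xi\in(0,1]$, exponent $\alpha\in(0,1]$, decay $\rho\in(0,1)$, retention $\eta\in[0,1)$, window $W\ge1$ and floor $\epsilon\ge0$. Index shifts always stay within one episode.

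We start from $Q=0$. As in the theorem of Brittain et al., the initial priorities are decayed TD errors:
$$p_j=\max_{0\le l\le W}\rho^l(|r_{j+l}|+\epsilon).$$
Each update draws a slot $j$ with probability proportional to $p_j^\alpha$, or uniformly if all priorities vanish. It computes
$$D=r_j+\gamma\max_{a'}Q(s'_j,a')-Q(s_j,a_j),\qquad \delta=|D|,$$
where terminal states have value zero, and adds $\xi D$ to $Q(s_j,a_j)$. It then sets
$$p_j\leftarrow\max\{\phi\delta+\epsilon,\ \eta p_j\},\qquad p_{j-l}\leftarrow\max\{\rho^l(\delta+\epsilon),\ p_{j-l}\}\quad(1\le l\le W).\tag{1}$$

We allow any fixed $\phi\in[1-\xi,1]$. The pseudocode of Brittain et al. stores the error from before the update, which is $\phi=1$. Their proof stores the error that remains afterwards, which is $\phi=1-\xi$. As in their tabular setting, there is no target network and there are no importance weights. PER is the same rule with $W=0$ and $\eta=0$.

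### 3.2 The Blind Cliffwalk

There are $n\ge2$ states in a line. In each state one action advances and the other ends the episode. Advancing from the last state ends the episode with reward 1, and all other rewards are 0. The memory holds the episodes generated by all $2^n$ action sequences, so it has $M=2^{n+1}-2$ slots.

For $\theta\in(0,1/2]$, let $N$ be the number of updates until $|Q-Q^*|\le\theta Q^*$ in every entry, and put $L=\ln(1/\theta)$. When $\xi=1$, this is the time to exact convergence. For $\xi=\alpha=1$, $\eta=\epsilon=\phi=0$ and $W=n-1$, the bound of Brittain et al. is
$$\mathbb E[N]\le\frac n{1-\rho}-\frac{\rho-\rho^{n+1}}{(1-\rho)^2}=n+\sum_{l=1}^{n-1}(n-l)\rho^l.\tag{2}$$

Our main result follows. Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $\alpha,\rho,\eta,\xi$. All proofs are in the Appendix.

**Theorem 1.** *Run PSER on the Blind Cliffwalk with $\epsilon=0$, $1\le W\le n-1$ and $1-1/n\le\gamma\le1$.*

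*(a) Let $\xi=1$, $\eta=\phi=0$ and $\gamma\ge\rho$. With $f_l=\rho^{\alpha l}/(1+\rho^{\alpha l})$,*
$$\mathbb E[N]=n+\sum_{l=1}^{W-1}(n-l)f_l+f_W.$$
*Taking $\phi>0$ adds at most $n-1$. This part does not need $\gamma\ge1-1/n$.*

*(b) If $\xi=1$ and $\eta>0$, then*
$$\mathbb E[N]=\frac{n\ln n}{\alpha\ln(1/\eta)}+O(n).$$

*(c) If $\xi<1$ and $\eta\le1-\xi$, then*
$$c\,n^2L\le\mathbb E[N]\le C\,n^2L.$$

*(d) If $\xi<1$ and $\eta>1-\xi$, then $c\,n^{1+\chi}\le\mathbb E[N]\le Cn^2L$, where $\chi=\ln\eta/\ln(1-\xi)$. Moreover, for each $n$,*
$$\lim_{\theta\to0}\frac{\mathbb E[N]}{L}=\frac{n}{\ln\frac1{1-\xi}}.$$
*Every replay order needs at least $nL/\ln\frac1{1-\xi}$ updates, so this limit is optimal.*

*In contrast, PER has $\mathbb E[N]\ge2^n-1$ for all $\xi$, $\alpha$ and $\epsilon$.*

In the setting of (2), part (a) replaces each $\rho^l$ by the smaller number $\rho^l/(1+\rho^l)$ and turns the inequality into an equality. Parts (c) and (d) show that the asymptotic cost of one more digit of accuracy falls from order $n^2$ to order $n$ exactly when $\eta$ exceeds $1-\xi$.

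### 3.3 Tree environments

A *tree environment* is a finite deterministic episodic MDP whose nonterminal states form a tree rooted at the initial state. Each nonterminal state other than the root is entered by exactly one state-action pair. Rewards may have either sign and may occur anywhere, and $\gamma\in(0,1]$.

Consider any memory of episodes from the root that contains every pair at least once. Let $m$ be the number of slots that lie at or before a nonzero reward in their own episode. Let $S=\sum_j|r_j|$, and let $H=\sum_{i=0}^{h-1}\gamma^i$, where $h$ is the greatest episode length.

**Theorem 2.** *In a tree environment, for any $\theta>0$, the expected number of updates until PSER with $\epsilon=0$ reaches $\|Q-Q^*\|_\infty\le\theta$ is at most*
$$\frac{68\,mH}{\xi\rho(1-\rho)(1-\eta)}\,\ln\Big(1+\frac{2S}{\theta}\Big)+m.$$

The number of episodes without reward does not enter this bound. The Blind Cliffwalk has $m=n$, $H\le n$ and $S=1$, so Theorem 1(c) shows that the order of the bound is attained.

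### 3.4 The priority floor

A positive floor gives the memory a total sampling weight of at least $\mu=M\epsilon^\alpha$. This quantity determines the convergence time up to polynomial factors.

**Theorem 3.** *Take the setting of Theorem 1 with $0<\epsilon\le1$, and allow constants to depend also on $\theta$. With probability at least $3/4$,*
$$\mu/20\le N\le Cn^{13}(1+\mu).$$
*If $\mu\le cn^{-4}$, the upper bound can be replaced by $Cn^2$.*

Thus the median time of PSER is polynomial in $n$ exactly when $2^n\epsilon^\alpha$ is polynomially bounded. We have not optimized the exponent 13.

## 4 Discussion

Brittain et al. introduced retention because they saw decayed priorities disappear too quickly, an effect they named priority collapse. Theorem 1 shows a second role for it. A replay multiplies the remaining TD error by $1-\xi$ and the retained priority by $\eta$. If $\eta>1-\xi$, the errors eventually become negligible next to the priorities. The rewarded episode is then sampled evenly, which is asymptotically optimal. For the learning rate $1/4$ of their Cliffwalk experiments the threshold is $0.75$, slightly above the value $0.7$ that they chose for Atari.

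Retention also has a cost. At $\xi=1$ it keeps finished transitions in circulation, which produces the logarithm in part (b).

Our lower bounds in (b) and (c) concern the PSER rule. A schedule that is handed the rewarded episode can process it backward in $O(n\log(n/\theta))$ updates.

We have not determined the order of $\mathbb E[N]$ at fixed accuracy when $\eta>1-\xi>0$. Part (d) places it between $n^{1+\chi}$ and $n^2$. Our results also do not cover stochastic transitions, merging paths, initialization at maximal priority, or function approximation.

## 5 Conclusion

With a small enough floor, PSER is exponentially faster than PER on the Blind Cliffwalk at every constant learning rate. Its polynomial guarantee holds in all tree environments. The linear rate is special to unit learning rate without retention. For smaller learning rates, the line $\eta+\xi=1$ separates a quadratic cost per digit from the optimal linear cost.

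# Appendix

## A. Theorem 2

We first record how one update changes four potentials. We then show that every update, in expectation, either makes progress or corrects priorities that are too small.

Let $I$ be the set of $m$ slots defined in Section 3.3. We may assume $m\ge1$. The *restricted process* follows (1) but samples only from $I$, with probabilities $p_j^\alpha/Z$, where $Z=\sum_{j\in I}p_j^\alpha$. We allow $\epsilon\ge0$ for later use. When $\epsilon=0$, slots outside $I$ keep priority zero, so this process is PSER as long as $Z>0$.

For a pair $x$, let $\Delta(x)$ be its current absolute TD error. Its parent is the pair that enters its state. Put $H(x)=1$ for pairs at the root, and $H(x)=1+\gamma H(y)$ if $x$ has parent $y$. Define
$$q(x)=\Big(\sum_{j\in I\text{ holding }x}p_j^\alpha\Big)^{1/\alpha}$$
and
$$R=\sum_x\Delta(x),\qquad \Phi=\sum_xH(x)\Delta(x),\qquad P=\sum_{j\in I}(p_j-\epsilon),\qquad U=\sum_{x:\Delta(x)>0}\frac{\Delta(x)}{q(x)}.$$

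Induction from the leaves gives $\|Q-Q^*\|_\infty\le R$. Initially $\Phi\le HS$ and $P\le S/(1-\rho)$. Initially $U$ is at most the number of rewarded pairs, which is at most $m$.

**Lemma 1.** *Suppose an update samples slot $J$, which holds the pair $x$, and let $\delta=\Delta(x)$. With primes denoting new values,*
$$R'\le R,\qquad \Phi'\le\Phi-\xi\delta,\qquad P'\le P-(1-\eta)(p_J-\epsilon)+\frac{\delta}{1-\rho},\tag{3}$$
$$U'\le U-\frac{\delta}{q(x)}+\frac2\rho.\tag{4}$$
*In particular $U$ stays finite, so $R>0$ implies $Z>0$. If $a,b,d$ are the expectations of $\delta/q(x)$, $p_J$ and $\delta$ given the past, then*
$$R\le Z\,a^\alpha d^{1-\alpha},\qquad Z\le mb^\alpha,\qquad P\le mb.\tag{5}$$

**Proof.** The update replaces $\Delta(x)$ by $(1-\xi)\delta$. If $x$ has a parent $y$, then $\Delta(y)$ grows by at most $\gamma\xi\delta$. No other error changes. This gives the bounds on $R'$ and $\Phi'$.

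All priorities are at least $\epsilon$. Hence (1) gives $p_J'-\epsilon\le\delta+\eta(p_J-\epsilon)$ and $p'_{J-l}-p_{J-l}\le\rho^l\delta$. Summing gives the bound on $P'$.

For (4), note that $q$ does not decrease at any pair other than $x$. This settles the case $\delta=0$, so let $\delta>0$. The new term of $x$ is at most 1, since $q'(x)\ge\phi\delta\ge(1-\xi)\delta$. If the parent $y$ exists, then slot $J-1$ belongs to $I$ and holds $y$. Thus $q'(y)\ge\max\{q(y),\rho\delta\}$, and the term of $y$ grows by at most $1/\rho$. No other term grows.

For (5), the pair $x$ is sampled with probability $q(x)^\alpha/Z$. Summing over pairs with $\Delta>0$, Hölder's inequality gives
$$R=\sum(\Delta q^{\alpha-1})^\alpha(\Delta q^\alpha)^{1-\alpha}\le(Za)^\alpha(Zd)^{1-\alpha}.$$
Chebyshev's sum inequality and then Jensen's inequality give
$$b=\frac{\sum_Ip_j^{1+\alpha}}{\sum_Ip_j^\alpha}\ge\frac1m\sum_Ip_j\ge(Z/m)^{1/\alpha}.$$
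This yields the other two claims. ∎

Put $\kappa=(1-\rho)(1-\eta)$ and $B=17mH/(\xi\rho\kappa)$. Let $T_\theta$ be the first step at which $R\le\theta$, and let $\mathcal F_t$ be the history of the first $t$ updates.

**Lemma 2.** *If $\epsilon\le\theta/B$, then on the event $\{T_\theta>t\}$ the restricted process satisfies*
$$\mathbb E[T_\theta-t\mid\mathcal F_t]\le4B\ln(1+2S/\theta)+\rho U_t/2.$$

**Proof.** Let $V=(1-\rho)P+\frac2\xi(\Phi+H\theta)$. By (3),
$$V'\le V-\kappa(p_J-\epsilon)-\delta.$$
So $V$ is nonincreasing. It always lies between $2H\theta/\xi$ and $(1+2S/\theta)\,2H\theta/\xi$.

We claim that, while $R>\theta$, the quantity
$$F=4B\ln V+\rho U/2$$
decreases by at least 1 per update in conditional expectation. If $a>4/\rho$, this follows from (4) and $V'\le V$.

Suppose instead that $a\le4/\rho$. By (5),
$$R\le m(a/\kappa)^\alpha(\kappa b)^\alpha d^{1-\alpha}\le\frac{4m}{\rho\kappa}(\kappa b+d).$$
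Since $\Phi\le HR$, $\theta<R$ and $P\le mb$, we get
$$V\le P+4HR/\xi\le B(\kappa b+d).$$
Also $\kappa\epsilon\le\theta/B\le V/(2B)$. The expected decrease of $\ln V$ is therefore at least $(\kappa b+d-\kappa\epsilon)/V\ge1/(2B)$. By (4), $\rho U/2$ grows by at most 1. This proves the claim.

Now sum the expected decreases from step $t$ to step $\min\{T_\theta,t'\}$. Use the bounds on $V$ and $U\ge0$, and let $t'\to\infty$. ∎

Theorem 2 is the case $\epsilon=0$, $t=0$. ∎

## B. Theorem 1

We first set up notation and prove the general bounds. Next we treat $\xi=1$. We then prove the lower bounds for $\xi<1$, and finally the limit in (d).

### B.1 Levels and general bounds

*Level* $k$ is the advancing action at the $k$th state from the end. It occupies $2^{k-1}$ slots and has optimal value $\gamma^{k-1}$. The other actions always have their correct value 0.

Let $Q_k$ be the current value of level $k$, and put $z_k=1-Q_k/\gamma^{k-1}$ and $z_0=0$. An update of level $k$ has
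$$\delta=\gamma^{k-1}(z_k-z_{k-1}),\qquad z_k\leftarrow(1-\xi)z_k+\xi z_{k-1}.\tag{6}$$
Under any replay order, $0\le z_1\le\dots\le z_n\le1$ and each $z_k$ is nonincreasing in time. Thus $N$ is the first step at which $z_n\le\theta$. Since $\gamma^{n-1}\ge(1-1/n)^{n-1}>1/3$, we have $z_n/3\le R\le z_n$.

*Upper bounds.* We have $N\le T_{\theta/3}$, and $U_t\le1+2t/\rho$ by (4). Lemma 2 gives
$$\mathbb E[N-t\mid\mathcal F_t]\le Cn^2L+t\quad\text{on }\{N>t\}.\tag{7}$$
Taking $t=0$ proves the upper bounds in (c) and (d).

*Any replay order.* After $i$ updates of level $k$, (6) gives $z_k\ge(1-\xi)^i$. For $\xi<1$, each level therefore needs at least $L/\ln\frac1{1-\xi}$ updates.

*PER.* Until one of the two slots of level 2 is sampled, both have the smallest possible priority $\epsilon$. Each draw selects one of them with probability at most $2/M$. Hence $\mathbb E[N]\ge M/2=2^n-1$.

*Continuous time.* With $\epsilon=0$, PSER samples only the rewarded episode before convergence. Write $p_k\le1$ for the priority of that episode's slot at level $k$. Give each level an independent Poisson process $\Pi_k$ of unit intensity on $(0,\infty)^2$. A point $(\tau,y)\in\Pi_k$ triggers an update of level $k$ at time $\tau$ if $y\le p_k(\tau-)^\alpha$.

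The resulting sequence of updates has the law of PSER, and each holding time has conditional mean $1/Z$. Let $\sigma(v)$ be the first time at which $z_n\le v$.

### B.2 Parts (a) and (b)

Let $\xi=1$. Put $\tau_0=0$, and let $\tau_i$ be the time of the first update of level $i$ after $\tau_{i-1}$. This update has $\delta=\gamma^{i-1}$, and all other updates have $\delta=0$. Convergence occurs at $\tau_n$. We call $(\tau_{i-1},\tau_i]$ *phase* $i$.

**Proof of (a).** At the start of phase 1, level $1+l$ has priority $\rho^l$ for $0\le l\le W$. At the start of phase $i\ge2$, level $i+l$, if it exists, has priority $\gamma^{i-2}\rho^{l+1}$ for $0\le l<W$. Indeed, the update at $\tau_{i-1}$ offers it this value, and older values are no larger because $\gamma\ge\rho$. In both cases all other priorities vanish.

A level $i+l$ with $l\ge1$ that is sampled during phase $i$ drops to priority zero. So it is sampled at most once in that phase. If its priority is positive, the probability that it is sampled before level $i$ is $f_l$.

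For $l<W$, the term $f_l$ occurs in $n-l$ phases. The term $f_W$ occurs only in phase 1. Adding the $n$ updates that end the phases gives the formula.

If $\phi>0$, each level $i<n$ can be sampled once more after $\tau_i$. These extra updates affect no other level. ∎

**Proof of (b).** During phase $i$ we have $\rho/3\le p_i\le1$ and $p_{i+l}\le\rho^l$. Given the past, the length of the phase is exponential with rate in $[(\rho/3)^\alpha,1]$. The expected number of updates of levels $\ge i$ in the phase is therefore $O(1)$. It remains to count the updates of each level $k$ during $(\tau_k,\tau_n]$.

Condition on the history up to $\tau_k$, and let $w(s)=p_k(\tau_k+s)^\alpha$. Then $w(0)\in[(\eta\rho/3)^\alpha,1]$, and $w$ is multiplied by $\eta^\alpha$ at rate $w$. Consequently
$$\frac{d}{ds}\mathbb E[1/w]=\eta^{-\alpha}-1,\qquad \frac d{ds}\mathbb E[w]=-(1-\eta^\alpha)\mathbb E[w^2]\le-(1-\eta^\alpha)\mathbb E[w]^2.$$
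Thus $\mathbb E[1/w(s)]\le C(1+s)$ and $\mathbb E[w(s)]\le C/(1+s)$. Applying Jensen's inequality to both bounds gives
$$\mathbb E\ln(1/w(s))=\ln(1+s)+O(1).$$
The number of updates of level $k$ in $(\tau_k,\tau_k+s]$ is $\ln(w(0)/w(s))/(\alpha\ln(1/\eta))$.

Under this conditioning, $w$ depends only on $\Pi_k$, while $\tau_n-\tau_k$ depends only on $\Pi_{k+1},\dots,\Pi_n$. They are therefore independent. Moreover, $\tau_n-\tau_k$ lies stochastically between $G$ and $(3/\rho)^\alpha G$, where $G$ is a sum of $n-k$ independent unit exponentials.

We have $\mathbb E[G]=n-k$, and $\mathbb E[1/G]=1/(n-k-1)$ when $n-k\ge2$. Jensen's inequality then gives $\mathbb E\ln(1+\tau_n-\tau_k)=\ln(n-k+1)+O(1)$. Summing over $k$ and using $\ln n!=n\ln n+O(n)$ proves (b). ∎

### B.3 The lower bounds in (c) and (d)

Let $\xi<1$. Put $\chi=1$ in case (c), so that $0<\chi\le1$ and $\eta^{1/\chi}\le1-\xi$ in both cases. Put $\nu=\alpha\chi$ and $c_0=\xi(1-\xi)^2$.

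For an update $u$ of level $k$, let $p(u)$ and $g(u)$ be the values of $p_k$ and $z_k-z_{k-1}$ just before $u$. Let $z(u)$ be the value of $z_k$ just after $u$. The next lemma shows that an update made at high priority leaves a large error behind.

**Lemma 3.** *Let $u$ be an update of level $k\ge2$ with $z(u)<1$. There are $l\in\{1,\dots,k-1\}$ and an earlier update $u'$ of level $k-l$ such that*
$$z(u)-z(u')\ge c_0\big(\rho^{-(l-1)}p(u)\big)^{1/\chi}.$$

**Proof.** We unroll (1), using $\phi\le1$ and $\delta\le g$. This gives an earlier update $u^*$ of some level $k-j$, with $0\le j\le W$, such that
$$p(u)\le\eta^i\rho^jg(u^*).$$
Here $i$ counts the updates of level $k$ strictly between $u^*$ and $u$, and $0^0=1$. The initial priority needs no separate term. Since $z(u)<1$, the first update of level 1 precedes $u$, and that update offers level $k$ its initial priority again.

Put $l=\max\{j,1\}$. Just after $u^*$, the difference $z_k-z_{k-l}$ equals $(1-\xi)g(u^*)$ if $j=0$. It is at least $\xi g(u^*)$ if $j\ge1$.

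An update of level $k$ multiplies this difference by at least $1-\xi$, because $z_{k-1}\ge z_{k-l}$. Other updates do not decrease it. Using $g(u^*)\le1$, we find that just after $u$,
$$z_k-z_{k-l}\ge c_0(1-\xi)^ig(u^*)\ge c_0\big(\eta^ig(u^*)\big)^{1/\chi}\ge c_0\big(\rho^{-(l-1)}p(u)\big)^{1/\chi}.$$
Take $u'$ to be the last update of level $k-l$ before $u$. It exists because $z_{k-l}\le z(u)<1$. ∎

**Lemma 4.** *For every $v\in(0,1)$ we have $\mathbb E[\sigma(v)]\ge c\,n^{1+\nu}v^{-\nu}$.*

**Proof.** Put $\omega=(1-\rho^\alpha)/8$ and $\tau=\omega(\omega n)^{1+\nu}(c_0/v)^\nu$. It suffices to show that $\mathbb P(\sigma(v)\le\tau)\le1/2$.

Suppose $\sigma(v)\le\tau$. Start at the update at time $\sigma(v)$ and apply Lemma 3 repeatedly until level 1 is reached. We obtain positive integers with $l_1+\dots+l_K=n-1$, and Poisson points $(t_i,y_i)$ at the distinct levels $n-l_1-\dots-l_{i-1}$, for $1\le i\le K$. Telescoping the bounds of Lemma 3 gives
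$$\tau\ge t_1>\dots>t_K>0,\qquad Y:=\frac{c_0}{v}\sum_{i=1}^K\big(\rho^{-\alpha(l_i-1)}y_i\big)^{1/\nu}\le1.$$

For fixed $l_1,\dots,l_K$, the expected number of such tuples of points is the volume of this region. The time coordinates contribute
$$\frac{\tau^K}{K!}\le e^{\omega n}\Big(\frac{\tau}{\omega n}\Big)^K.$$
Since $\Gamma(1+\nu)\le1$, the $y$ coordinates contribute at most
$$\int_{(0,\infty)^K}e^{\omega n(1-Y)}\,dy\le e^{\omega n}\Big(\frac{v}{c_0\omega n}\Big)^{\nu K}\rho^{\alpha(n-1-K)}.$$
The product of these bounds is $e^{2\omega n}\omega^K\rho^{\alpha(n-1-K)}$. There are $\binom{n-2}{K-1}$ choices of $l_1,\dots,l_K$. Summing over $K$ and using $\omega+\rho^\alpha=1-7\omega$, we get
$$\mathbb P(\sigma(v)\le\tau)\le\omega e^{2\omega n}(1-7\omega)^{n-2}\le\omega e^{4\omega}<\tfrac12.\qquad∎$$

**Proof of the lower bounds.** To convert time into a number of updates, we estimate
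$$X=\mathbb E\int_0^{\sigma(\theta)}z_n(\tau)^\alpha\,d\tau=\mathbb E\sum_{t<N}\frac{z_{n,t}^\alpha}{Z_t}$$
in two ways. A subscript $t$ refers to the state after $t$ updates, and $\delta_t$ is the error of the next update.

First, $z_n(\tau)>v$ exactly when $\tau<\sigma(v)$. Lemma 4 therefore gives
$$X\ge\int_\theta^1\alpha v^{\alpha-1}\,\mathbb E[\sigma(v)]\,dv\ge c\,n^{1+\nu}\int_\theta^1v^{\alpha-\nu-1}\,dv.\tag{8}$$

Second, (5) and $R\ge z_n/3$ give $z_n^\alpha/Z\le3a^\alpha(d/z_n)^{1-\alpha}$. By Hölder's inequality,
$$X\le3\Big(\mathbb E\sum_{t<N}a_t\Big)^\alpha\Big(\mathbb E\sum_{t<N}\frac{\delta_t}{z_{n,t}}\Big)^{1-\alpha}.$$
Summing (4) bounds the first expectation by $1+2\mathbb E[N]/\rho\le3\mathbb E[N]/\rho$.

For the second expectation, consider the steps with $2^{-i-1}<z_{n,t}\le2^{-i}$. At the first such step $\sum_kz_k\le n2^{-i}$, and by (6) each step lowers this sum by at least $\xi\delta_t$. These steps thus contribute at most $2n/\xi$ in total. At most $\lceil\log_2(1/\theta)\rceil\le3L$ values of $i$ occur. Hence
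$$X\le C\,\mathbb E[N]^\alpha(nL)^{1-\alpha}.\tag{9}$$

In case (c), $\nu=\alpha$ and (8) reads $X\ge cn^{1+\alpha}L$. Comparison with (9) gives $\mathbb E[N]\ge cn^2L$.

In case (d), take $\theta=1/2$. Then (8) and (9) give $\mathbb E[N]^\alpha\ge cn^{\alpha+\nu}$, that is, $\mathbb E[N]\ge cn^{1+\chi}$. Decreasing $\theta$ cannot decrease $N$. ∎

### B.4 The limit in (d)

Fix $n$. Put $A=\alpha\ln(1/\eta)$ and $\lambda=\ln\frac1{1-\xi}$. The hypothesis $\eta>1-\xi$ says that $\lambda/A>1/\alpha$. We show that the errors decay faster than the priorities, and then count updates. Steps 1 to 4 hold almost surely as $\tau\to\infty$.

*Step 1: $p_k(\tau)^\alpha\ge\tau^{-1-o(1)}$.* By the finite time $\sigma(1/2)$, every level has had an update with $\delta>0$. Since $\phi,\eta>0$, all priorities are positive from then on. A priority cannot fall until its level is updated, so every level is updated infinitely often.

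Fix $\zeta>0$. The region $\{\tau\ge1,\ y\le\tau^{-1-\zeta}\}$ has finite area, so it contains finitely many points of $\Pi_k$. For large $\tau$, the last update of level $k$ up to time $\tau$ therefore occurred with $p_k^\alpha>\tau^{-1-\zeta}$. Hence $p_k(\tau)^\alpha\ge\eta^\alpha\tau^{-1-\zeta}$.

*Step 2: for fixed $s\in(0,1)$, level $k$ has at least $(1-s-o(1))\ln\tau/A$ updates in $(\tau^s,\tau]$.* Fix a small $\zeta>0$. Suppose that $\tau$ is large and there are at most $(1-s-2\zeta)\ln\tau/A$ such updates.

By Step 1, $p_k(\tau^s)^\alpha\ge\tau^{-s-\zeta}$. Each update multiplies $p_k^\alpha$ by at least $e^{-A}$. So $p_k^\alpha\ge\tau^{-1+\zeta}$ throughout the interval, and every point of $\Pi_k$ in the box $(\tau/4,\tau]\times(0,\tau^{-1+\zeta}]$ triggers an update.

For $2^i\le\tau<2^{i+1}$, this box contains $(2^{i-1},2^i]\times(0,2^{-(i+1)(1-\zeta)}]$, whose area is at least $2^{i\zeta}/4$. By Chebyshev's inequality and the Borel–Cantelli lemma, it holds at least $\tau^{\zeta/2}$ points for all large $\tau$. This contradicts the assumed logarithmic count.

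*Step 3: $z_k(\tau)\le\tau^{-\lambda/A+o(1)}$.* We use induction on $k$, starting from $z_0=0$. By (6), $z_k(\tau)$ is a convex combination of the initial value 1 and the values of $z_{k-1}$ at the updates of level $k$. By Step 2, the initial value and the updates up to time $\tau^s$ have total weight at most $\tau^{-(1-s)\lambda/A+o(1)}$. This bound is trivial for $s=1$.

Fix an integer $K\ge2$ and cut time at the points $\tau^{i/K}$. For $1\le i<K$, the updates in $(\tau^{i/K},\tau^{(i+1)/K}]$ contribute at most
$$z_{k-1}(\tau^{i/K})\,\tau^{-(1-(i+1)/K)\lambda/A+o(1)}\le\tau^{-(1-1/K)\lambda/A+o(1)}.$$
The initial value and the updates up to $\tau^{1/K}$ satisfy the same final bound. Add these $K$ contributions, and note that $K$ is arbitrary.

*Step 4: counting updates.* Every TD error is at most $z_n$. By Steps 1 and 3 and $\lambda/A>1/\alpha$, there is a finite time after which every TD error is below $\eta\min_kp_k$. From then on, (1) multiplies the sampled priority by exactly $\eta$ and changes no other priority.

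Let $N_k(\tau)$ count the updates of level $k$ up to time $\tau$. For large $\tau$ we have $p_k(\tau)^\alpha=C_ke^{-AN_k(\tau)}$, with a random constant $C_k\in(0,\infty)$. Step 1 now gives $N_k(\tau)\le(1+o(1))\ln\tau/A$. Step 3 gives $\ln\sigma(\theta)\le(A/\lambda+o(1))L$ as $\theta\to0$. Together these show that
$$\limsup_{\theta\to0}N/L\le n/\lambda\quad\text{almost surely.}$$

*Step 5: expectations.* Fix $\zeta>0$ and put $t=\lceil(1+\zeta)nL/\lambda\rceil$. By Step 4, $\mathbb P(N>t)\to0$ as $\theta\to0$. By (7),
$$\mathbb E[N]\le t+\mathbb P(N>t)\,(Cn^2L+t)=(1+\zeta)nL/\lambda+o(L).$$
Let $\zeta\to0$. The bound $N\ge nL/\lambda$ from Section B.1 completes the proof of Theorem 1. ∎

## C. Theorem 3

For the lower bound we consider the wait for the rewarded slot. For the upper bound we split the levels in two. Low levels have few copies and behave as in the restricted process. High levels have enough copies for the floor alone to sample them often.

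**Lower bound.** All priorities lie in $[\epsilon,2]$. Each draw therefore selects the unique rewarded slot with probability at most $2/\mu$. Hence $\mathbb P(N<\mu/20)\le0.1$.

**Upper bound.** Update each slot $j$ in continuous time at rate $p_j^\alpha$. An update of a non-advancing action changes nothing. An update of level $i$ changes no value or priority at a level below $i$.

Consider first the restricted process on levels $1,\dots,k$ of the rewarded episode, for any $k\le n$. Suppose $\epsilon\le cn^{-2}$. By Lemma 2 and Markov's inequality, with probability at least $0.99$ this process reaches $R\le\theta/6$ within $T=O(n^2)$ updates. It then has $z_k\le\theta/2$.

During the first $T$ updates, and until $R\le\theta/6$, we have $Z\ge(R/U)^\alpha\ge cn^{-2}$. This follows from $q(x)\le Z^{1/\alpha}$ and (4). So there is a time $t_0=C_0n^4$ such that, with probability at least $0.98$, the process reaches $z_k\le\theta/2$ by time $t_0$ and within $T$ updates.

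Now let $k$ be the largest level with $2^k\epsilon^\alpha t_0\le0.01$, and put $k=0$ if there is none. If $k\ge1$ and $C_0$ is large, the condition on $\epsilon$ holds, since $\epsilon\le\epsilon^\alpha$. Fewer than $2^k$ slots of levels $1,\dots,k$ lie outside the rewarded episode. They keep priority $\epsilon$ until one of them is sampled, which happens by time $t_0$ with probability at most $0.01$. Thus the full process has $z_k(t_0)\le\theta/2$ with probability at least $0.97$.

Each level $i>k$ is always updated at rate at least $2^{i-1}\epsilon^\alpha\ge1/(200t_0)$. Choose an integer $K=O(\log n)$ with $K\ge1$ and $n(1-\xi)^K\le\theta/2$. Wait for $K$ updates of level $k+1$, then $K$ updates of level $k+2$, and so on. By (6), each stage adds at most $(1-\xi)^K$ to the error bound, so at the end $z_n\le\theta$. The expected wait is $O(nKt_0)$. Hence convergence occurs by a fixed time $t_1=O(n^6)$ with probability at least $0.96$.

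It remains to count the updates up to $t_1$. Unrewarded episodes that have never been sampled have total rate at most $\mu$. In expectation, at most $\mu t_1$ of them are sampled by time $t_1$. Any single episode has rate at most $2n$. The expected number of updates is therefore at most
$$t_1\big(\mu+2n(1+\mu t_1)\big)=O\big(n^{13}(1+\mu)\big).$$
Markov's inequality gives the stated upper bound with probability at least $0.95$.

Finally, suppose $\mu t_0\le0.01$. Then $k=n$, and with probability at least $0.99$ no slot outside the rewarded episode is sampled by time $t_0$. So $N\le T=O(n^2)$ with probability at least $0.97$. Combining either upper bound with the lower bound proves the theorem. ∎
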